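# Minimax Limits of Selective Inference in Growth Curve Models with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fission gives exact inference after variable selection in a Gaussian growth curve model with known covariance. When the covariance is estimated, existing theory requires a common support for the intercept and slope, and a selected model whose probability does not vanish. We determine what any method can achieve without these requirements. Consider $N$ participants, $p$ candidate covariates with $\log p=o(N)$, working models of bounded size, and a convex sub-Gaussian class of mean functions. Let $R_N$ be the minimax error for the noise variance in ordinary regression over that class. For the design-conditional projection target, the optimal worst-case interval length has order $N^{-1/2}+R_N\sqrt{\log p/N}$ with a common support and $N^{-1/2}+R_N$ without one. The upper bounds allow unbalanced, non-informative schedules. The lower bounds evaluate $R_N$ at a different confidence level, and hold for balanced schedules when half of the candidates are Gaussian noise. For bounded but otherwise arbitrary functions of independent Gaussian covariates, root-$N$ length is attainable with a common support exactly when $\log p=O\{(\log N/\log\log N)^2\}$. Without a common support, the optimal length has order $\log\log N/\log N$, even for a prespecified model.

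## 1 Introduction

### 1.1 Data Fission in Growth Curve Models

Growth curve models relate individual levels and rates of change to baseline characteristics, which are often chosen from a large pool. Lei, Zhang and Cao (2026), hereafter LZC, use data fission (Leiner et al., 2025) for inference after such a choice. They leave the mean functions unspecified and target the covariance-weighted projection of the mean onto the selected working model.

LZC prove asymptotic validity when the covariance is estimated from $N_s=o(N)$ pilot participants. Their theorem has three substantial restrictions:

1. The covariance must be estimated at the rate $N_s^{-1/2}$.
2. The intercept and slope must use the same covariates.
3. The probability of the selected model must be bounded away from zero.

The last restriction fails in a typical screen of many weak predictors. We ask which of these restrictions belong to the method and which belong to the problem.

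### 1.2 Unknown Covariance and the Remaining Gap

Earlier work mainly gives sufficient conditions. Rasines and Young (2023) assume a root-$n$ variance estimate and allow the selection probability to decay slowly. Perry, Panigrahi and Witten (2026) need only a consistent covariance estimate, but keep $p$ fixed. For simultaneous intervals, an overestimate of the variance is enough (Bachoc, Preinerstorfer and Steinberger, 2020).

The closest negative results concern particular kinds of procedure. Dharamshi et al. (2024) show that a single Gaussian vector with arbitrary unknown covariance cannot be split into independent pieces. Perry et al. (2024) show that selection biases the naive estimator by order $\sqrt{\log p}$ standard errors, so intervals centered at it must be wide. Neither result rules out short intervals that correct the bias approximately. We know of no earlier minimax bound for all procedures that expresses the cost of the unknown covariance in terms of the mean class.

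### 1.3 Main Results

We show that a valid selective interval can be turned into an estimator of the covariance. Lower bounds for variance estimation therefore become lower bounds for selective inference.

Section 3 gives a finite-sample form of this statement for every selector. Section 4 derives the two rates in the abstract, under Assumptions 1–4. It also gives a necessary and sufficient condition for reproducing known-covariance inference. Section 5 evaluates the rates for three mean classes and locates the point at which the procedure of LZC fails.

## 2 Model Framework and Inferential Target

### 2.1 Growth Curve Model

Participants $i=1,\ldots,N$ are independent and identically distributed. Participant $i$ has covariates $X_i\in\mathbb R^p$, a schedule $Z_i=(1_{T_i},t_i)$ of rank two, and outcomes
$$
Y_i=Z_i\{m(X_i)+b_i\}+\epsilon_i,\qquad m=(m_1,m_2)^\top .
$$
Given the design $\mathcal D_N=\{(X_i,Z_i)\}_{i\le N}$, the vectors $b_i\sim N(0,D)$ and $\epsilon_i\sim N(0,\sigma^2I)$ are independent. For a fixed $\lambda>1$, the parameter $\theta=(D,\sigma^2)$ lies in
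$$
\Theta=\{\lambda^{-1}I\preceq D\preceq\lambda I,\ \lambda^{-1}\le\sigma^2\le\lambda\}\subset\mathbb R^4 .
$$
We write $\mu$ and $\Sigma_\theta$ for the conditional mean and covariance of the stacked response $Y$.

Put $S_i=(Z_i^\top Z_i)^{-1}$. The least squares growth parameters $y_i=S_iZ_i^\top Y_i$ are conditionally normal with mean $m(X_i)$ and covariance
$$
V_i(\theta)=D+\sigma^2S_i .
$$
The schedule is *balanced* if every $Z_i$ equals one fixed matrix $Z$. We then write $S$ and $V$.

### 2.2 Selection and Projection Target

A model $M=(M_I,M_S)$ lists the covariates of the intercept and the slope. It has a *common support* if $M_I=M_S$. Its design matrix $X_M$ stacks the blocks $Z_iC_{iM}$, where
$$
C_{iM}=\begin{pmatrix}1&X_{i,M_I}^\top&0&0\\0&0&1&X_{i,M_S}^\top\end{pmatrix}.
$$
With $H_\theta=X_M^\top\Sigma_\theta^{-1}X_M$, the design-conditional target of LZC is $\beta_M^D=H_\theta^{-1}X_M^\top\Sigma_\theta^{-1}\mu$.

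Fix $\tau>0$ and a working value $\theta_*\in\Theta$, which need not be correct. Unless stated otherwise, the selection response is
$$
Y^{\rm sel}=Y+W,\qquad W\mid Y,\mathcal D_N\sim N(0,\Omega),\qquad \Omega=\tau^2\Sigma_{\theta_*}.
$$
A *selector* is a measurable function of $(Y^{\rm sel},\mathcal D_N)$ that returns a model $M$ and a coordinate $k$. A rank-deficient choice is replaced by the global intercept of the empty model. The target is $\beta=\beta^D_{M,k}$.

## 3 Selective Intervals as Confidence Sets for the Covariance

For each $\vartheta\in\Theta$, define the statistics
$$
G(\vartheta)=\big[H_\vartheta^{-1}X_M^\top(\Sigma_\vartheta^{-1}Y-\Omega^{-1}W)\big]_k,
$$
$$
s^2(\vartheta)=\big[H_\vartheta^{-1}(H_\vartheta+X_M^\top\Omega^{-1}X_M)H_\vartheta^{-1}\big]_{kk}.
$$
Given the design, $\Sigma_\theta^{-1}Y-\Omega^{-1}W$ and $Y+W$ are jointly Gaussian with cross-covariance $I-I=0$. At the true $\theta$, therefore,
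$$
G(\theta)\mid Y^{\rm sel},\mathcal D_N\ \sim\ N\{\beta,s^2(\theta)\}. \tag{1}
$$
This is the usual fission pivot (Tian and Taylor, 2018; Rasines and Young, 2023). We call $G(\theta)$ the *oracle estimator*. Put $c_\gamma=\Phi^{-1}(1-\gamma/2)$ and $I_\gamma(\vartheta)=[G(\vartheta)\pm c_\gamma s(\vartheta)]$.

**Theorem 3.1 (Duality).** *Fix any selector and any set of admissible mean functions. Coverage is understood uniformly over these functions and $\Theta$.*

*(a) If $\widehat\Theta$ covers $\theta$ with probability at least $1-\alpha$, then $\bigcup_{\vartheta\in\widehat\Theta}I_\gamma(\vartheta)$ covers $\beta$ with probability at least $1-\alpha-\gamma$.*

*(b) If an interval $\mathrm{CI}$ covers $\beta$ with probability at least $1-\alpha$, then $\{\vartheta:I_\gamma(\vartheta)\cap\mathrm{CI}\ne\emptyset\}$ covers $\theta$ with probability at least $1-\alpha-\gamma$.*

*(c) Let the schedule be balanced. Fix an admissible $m_0$, a point $\theta_0=(D_0,\sigma_0^2)\in\Theta$, and $\rho\in(0,1)$ such that $\theta_\rho=(D_0-\rho V(\theta_0),\sigma_0^2)\in\Theta$. Suppose the law of $(Y,\mathcal D_N)$ at $(m_0,\theta_0)$ is within total variation $\delta$ of a mixture, over admissible $m$, of its laws at $(m,\theta_\rho)$. Then at $(m_0,\theta_0)$, every interval as in (b) satisfies*
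$$
|\mathrm{CI}|\ \ge\ \rho\,|\widehat\beta^{\rm naive}-\beta|-2c_\gamma s(\theta_0)
$$
*with probability at least $1-2\alpha-2\gamma-\delta$. Here $\widehat\beta^{\rm naive}=[H_{\theta_0}^{-1}X_M^\top\Sigma_{\theta_0}^{-1}Y]_k$.*

Part (a) is the device of Berger and Boos (1994), and part (b) reverses it. Part (c) has a simple reading. If a fraction $\rho$ of the variance can be mistaken for signal, then the same fraction of the winner's curse cannot be removed. Hiding variance in a random mean is a familiar lower-bound device (see Baraud, 2004). The pivot (1) lets us apply it to every selector at once.

## 4 Minimax Selective Inference with Unknown Covariance

### 4.1 Optimal Interval Length

The constants $K$ and $\bar d$ below are fixed. The dimensions $p,q$ and the classes $\mathcal Q,\mathcal F$ may vary with $N$. We write $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb E\exp(\xi^2/a^2)\le2\}$.

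**Assumption 1.** The schedule $Z_i$ is independent of $X_i$, with $T_i\ge3$ and $S_i\preceq KI$.

**Assumption 2.** The covariates are $X_i=(X_i^a,X_i^0)$. The first block has dimension $1\le q\le p$ and a law in a class $\mathcal Q$. Under each such law, its coordinates have $\psi_2$-norm at most $K$ and $\operatorname{Var}(X_i^a)\succeq K^{-1}I$. The second block, possibly empty, is $N(0,I_{p-q})$ and independent of the first.

**Assumption 3.** Both $m_1$ and $m_2$ range over a convex class $\mathcal F$ of functions of $X^a$ that contains zero. Under every law in $\mathcal Q$, all $f\in\mathcal F$ satisfy $\|f(X_i^a)\|_{\psi_2}\le K$, and one given $f_0\in\mathcal F$ satisfies $\operatorname{Cov}\{X_{i1},f_0(X_i^a)\}\ge1/K$.

**Assumption 4.** Every selected model has $|M_I|+|M_S|+2\le\bar d$, where $\bar d\ge4$. Also, $p\ge2$ and $\log p=o(N)$.

Appendix A discusses these assumptions. We compare two problems, allowing randomized estimators in both.

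*Variance estimation.* One observes $N$ independent pairs $(X_i^a,z_i)$ with
$$
z_i=f(X_i^a)+\sqrt v\,\xi_i,\qquad f\in\mathcal F,\quad v\in[1,2], \tag{2}
$$
where $\xi_i\sim N(0,1)$ is independent of $X_i^a$. Let $R_N(\gamma)$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\widehat v-v|>r)\le\gamma$ for all $f$, $v$ and laws in $\mathcal Q$.

*Selective inference.* Fix $\alpha\in(0,1/4)$. For a given selector, call a half-length $h$ *attainable* if some estimator $\widetilde\beta$ satisfies
$$
\mathbb P(|\widetilde\beta-\beta|>h)\le\alpha
$$
for all $m\in\mathcal F^2$, $\theta\in\Theta$ and laws in $\mathcal Q$. The estimator may use all the data, the added noise and the form of the selector. Take the infimum of the attainable $h$, and then the supremum over selectors. We denote the result by $L_N^{\rm com}$ for selectors restricted to a common support, and by $L_N^{\rm all}$ without that restriction.

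**Theorem 4.1 (Minimax length).** *Under Assumptions 1–4, for all large $N$,*
$$
L_N^{\rm com}\le C\Big\{\frac1{\sqrt N}+R_N(\alpha/8)\sqrt{\frac{\log p}N}\Big\},\qquad
L_N^{\rm all}\le C\Big\{\frac1{\sqrt N}+R_N(\alpha/8)\Big\}.
$$
*Both bounds are achieved by $G(\widehat\theta)$, with one $\widehat\theta$ for all selectors. If also the schedule is balanced and $q\le p/2$, then*
$$
L_N^{\rm com}\ge c\Big\{\frac1{\sqrt N}+R_N(2\alpha)\sqrt{\frac{\log p}N}\Big\},\qquad
L_N^{\rm all}\ge c\Big\{\frac1{\sqrt N}+R_N(2\alpha)\Big\}.
$$
*The last bound holds for every $q\le p$, and already for the prespecified model $M_I=\{1\}$, $M_S=\emptyset$. The constants $c,C>0$ do not depend on $N,p,q,\mathcal Q$ or $\mathcal F$.*

With known covariance, (1) gives half-length $O(N^{-1/2})$ in both cases. The second term in each bound is therefore due entirely to the unknown covariance.

The lower bounds require only unconditional coverage, so they also apply to conditionally valid intervals. They apply to random lengths as well. If an interval has coverage $1-\alpha/2$ and worst-case expected length $\ell$, then its midpoint attains $h=\ell/\alpha$ by Markov's inequality.

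### 4.2 Equivalence to the Oracle

**Theorem 4.2 (Oracle equivalence).** *Suppose Assumptions 1–4 hold.*

*(a) Let $\widehat\theta\in\Theta$ be any estimator with $\|\widehat\theta-\theta\|\sqrt{\log p}=o_p(1)$. For every common-support selector, $G(\widehat\theta)-G(\theta)=o_p(N^{-1/2})$ and*
$$
\mathbb E\sup_{z\in\mathbb R}\Big|\mathbb P\Big\{\frac{G(\widehat\theta)-\beta}{s(\widehat\theta)}\le z\ \Big|\ Y^{\rm sel},\mathcal D_N\Big\}-\Phi(z)\Big|\to0 .
$$

*(b) Let the schedule be balanced, $q\le p/2$ and $p\to\infty$. The following are equivalent.*

- *Every common-support selector admits an estimator with $\widetilde\beta-G(\theta)=o_p(N^{-1/2})$, uniformly over the parameters.*
- *$R_N(\gamma)\sqrt{\log p}\to0$ for every $\gamma>0$.*

Part (a) needs neither a pilot sample nor a bound on the selection probability. In exchange, it assumes lighter tails than LZC and fixes the noise covariance in advance. Part (b) shows that its accuracy requirement cannot be weakened.

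### 4.3 Other Randomization Schemes

The common-support lower bound is not specific to Gaussian noise. Let $x_j=(X_{ij})_{i\le N}$, and let $P$ be the $N\times N$ centering matrix. Consider marginal screening of the noise block with perturbed intercepts:
$$
u_i=y_{i1}+\zeta_i,\qquad \widehat j=\arg\max_{j>q}x_j^\top Pu,\qquad M_I=M_S=\{\widehat j\}. \tag{3}
$$
The target is the intercept coefficient of covariate $\widehat j$. Call the randomization *unbiased* if it is generated from $(Y,X^a)$ and external randomness, and if, for a fixed $K'$,
$$
\mathbb E(\zeta\mid Y,X^a)=0,\qquad \operatorname{Var}(\zeta\mid Y,X^a)\preceq K'\operatorname{diag}(1+y_{i1}^2). \tag{4}
$$
This covers three schemes:

- the noise of Section 2.2, with $\zeta_i=(SZ^\top W_i)_1$;
- plug-in fission with any $\Theta$-valued estimate computed from $(Y,X^a)$;
- data splitting by fair coins, with $\zeta_i=\pm y_{i1}$.

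**Theorem 4.3 (Unbiased randomizations).** *Suppose Assumptions 1–4 hold, the schedule is balanced and $q\le p/2$. For the selector (3) with any unbiased randomization, and all large $N$, every attainable half-length satisfies*
$$
h\ \ge\ c\,R_N(2\alpha)\sqrt{\log p/N}-N^{-1/2}.
$$

**Remark 4.4.** The target here is the projection over all participants. Data splitting normally targets the projection over the held-out participants. With a balanced schedule and a common support, least squares estimates that target at the root-$N$ rate without any covariance estimate. When $R_N(2\alpha)\sqrt{\log p}\to\infty$, keeping every participant in the target thus costs an unbounded factor in length.

## 5 Examples

In this section $X_i\sim N(0,I_p)$, the schedule is balanced, and Assumptions 1 and 4 hold.

### 5.1 Three Mean Classes

The functions in the following classes may depend on all $p$ covariates.

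| Class $\mathcal F$ | $r_N$ | $L_N^{\rm com}\asymp N^{-1/2}$ if and only if | $L_N^{\rm all}\asymp N^{-1/2}$ if and only if |
|---|---|---|---|
| Sub-Gaussian: $\lVert f(X)\rVert_{\psi_2}\le1$ | $1$ | $p=O(1)$ | never |
| Bounded: $\lVert f\rVert_\infty\le1$ | $\log\log N/\log N$ | $\log p=O\{(\log N/\log\log N)^2\}$ | never |
| Linear: $f(x)=a^\top x$, $\lVert a\rVert\le1$ | $\min(1,\sqrt p/N)$ | $p\log p=O(N^2)$ | $p=O(N)$ |

**Corollary 5.1.** *For each class in the table,*
$$
L_N^{\rm com}\asymp N^{-1/2}\big(1+r_N\sqrt{\log p}\big),\qquad L_N^{\rm all}\asymp N^{-1/2}+r_N .
$$
*Moreover, fix $\delta>0$ and an interior point $\theta_0$ of $\Theta$. There are $c,C>0$ such that, for all large $N$, every selector and every interval with uniform coverage $1-\alpha$ satisfy*
$$
|\mathrm{CI}|\ge c\,r_N|\widehat\beta^{\rm naive}|-Cs(\theta_0)
$$
*with probability at least $1-2\alpha-\delta$ at $(m,\theta)=(0,\theta_0)$.*

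For the first class, the best common-support length has the order $\sqrt{\log p/N}$ of a Bonferroni interval. For the second, a common support permits root-$N$ inference after screening any polynomial number of covariates, with no smoothness at all. Omitting one slope term reduces the rate to a logarithmic one.

### 5.2 The Pilot-Assisted Procedure

LZC draw $\widehat W\sim N(0,\Sigma_{\widehat\theta})$, select with $Y+\widehat W$, and apply plug-in generalized least squares to $Y-\widehat W$. They estimate its covariance by $2H_{\widehat\theta}^{-1}$. Let $\mathcal T_N$ be the resulting standardized error for the target coefficient.

We use the following pilot estimate, with $N_s\to\infty$ and $N_s/N\to0$. Let $\widehat V$ be the residual covariance from regressing $y_i$ on $(1,X_{i1})$ in the pilot. Let $\widehat\sigma^2$ be the pilot's within-participant residual mean square. Take $\widehat\theta$ to be the projection of $(\widehat V-\widehat\sigma^2S,\widehat\sigma^2)$ onto $\Theta$.

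**Proposition 5.2.** *Fix $\theta$ in the interior of $\Theta$.*

*(a) Let $m=0$ and $p\to\infty$, and apply (3) with $q=1$ and $\zeta_i=(SZ^\top\widehat W_i)_1$. If $\log p/N_s\to\nu<\infty$, then $\mathcal T_N\to N(0,1+\nu)$ in distribution. If $\log p/N_s\to\infty$, the coverage tends to zero.*

*(b) Let $m(x)=(0,x_1)^\top$, and fix $M_I=\{1\}$, $M_S=\emptyset$. The coverage for the coefficient of the first covariate tends to zero.*

Among the hypotheses of LZC, (a) violates only the bound on the selection probability, and (b) violates only the common-support condition. At $\nu=1$, a nominal 95% interval has limiting coverage of about 83%.

## 6 Discussion

The three restrictions in Section 1.1 have different standing. Under our assumptions, the pilot rate and the bound on the selection probability can be replaced together by a covariance error of $o_p(1/\sqrt{\log p})$. This is the weakest accuracy that permits equivalence to the oracle. The common-support condition is intrinsic. Without it, root-$N$ inference is possible only for classes that permit root-$N$ variance estimation.

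Our results have limits. The constants in Theorem 4.1 are not sharp. The lower bounds are proved for balanced schedules, so they apply to any family of schedules that contains one, but not to each unbalanced schedule separately. They concern the design-conditional target and not the population projection. Finally, the positive result for bounded means relies on exact normality and on moments of growing order. It marks a theoretical boundary and is not a practical recommendation.

# Appendix

## A Discussion of Assumptions

Assumption 1 is a form of the non-informative observation condition of LZC, and their simulated schedules satisfy it. The third visit supplies a residual that we use to equalize variances across participants.

In Assumption 2, the noise block is needed only for lower bounds. The analyst is told which covariates are noise, which can only make inference easier. For a class on all $p$ covariates, one applies the upper bounds with $q=p$ and the lower bounds to the subclass that uses half of them.

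In Assumption 3, convexity lets us rescale and combine responses. The function $f_0$ excludes degenerate classes such as $\{0\}$. The bound on model size in Assumption 4 is also imposed by LZC.

## B Proofs

### B.1 Notations

The constants $c,C>0$ may change between lines. They depend only on $\lambda,K,K',\bar d,\tau$, fixed probability levels and, in lower bounds, the balanced schedule and $\theta_0$. Stochastic order symbols are uniform over parameters and selectors, except in Section B.8, where $\theta$ is fixed.

Write $C_i=C_{iM}$, $A_i(\vartheta)=V_i(\vartheta)^{-1}$ and $w_i=Z_i^\top\Omega_i^{-1}W_i$. Given the design, $w_i\sim N\{0,\tau^{-2}A_i(\theta_*)\}$. The $i$th block of $\Sigma_\vartheta$ satisfies $\Sigma_iZ_i=Z_iV_iS_i^{-1}$, so $Z_i^\top\Sigma_i^{-1}=A_iS_iZ_i^\top$. Hence
$$
H_\vartheta=\sum_iC_i^\top A_i(\vartheta)C_i,\qquad
G(\vartheta)=\Big[H_\vartheta^{-1}\sum_iC_i^\top\{A_i(\vartheta)y_i-w_i\}\Big]_k, \tag{5}
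$$
and $\beta=[H_\theta^{-1}\sum_iC_i^\top A_i(\theta)m(X_i)]_k$.

With a common support $J$, we have $C_i=I_2\otimes(1,X_{iJ}^\top)$. Thus, for every $2\times2$ matrix $A$,
$$
C_i^\top A=(A\otimes I)C_i^\top . \tag{6}
$$

Let $\operatorname{sl}_j(a)=x_j^\top Pa/\|Px_j\|^2$ be the least squares slope of $a\in\mathbb R^N$ on $x_j$. We write $y_{\cdot l}$, $w_{\cdot l}$ and $m_{\cdot l}$ for the vectors of $l$th coordinates of $y_i$, $w_i$ and $m(X_i)$.

Suppose now that the schedule is balanced. For $M_I=M_S=\{j\}$, the factor $A\otimes I$ cancels. The intercept coefficient of covariate $j$ therefore has
$$
\beta=\operatorname{sl}_j(m_{\cdot1}),\qquad G(\theta)=\operatorname{sl}_j(y_{\cdot1}-V_{11}w_{\cdot1}-V_{12}w_{\cdot2}). \tag{7}
$$
For $M_I=\{1\}$ and $M_S=\emptyset$, eliminating the two constants leaves the normal equation $x_1^\top P\{A_{11}(m_{\cdot1}-\beta x_1)+A_{12}m_{\cdot2}\}=0$. Since $A_{12}/A_{11}=-V_{12}/V_{22}$,
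$$
\beta=\operatorname{sl}_1(m_{\cdot1})-\frac{V_{12}}{V_{22}}\operatorname{sl}_1(m_{\cdot2}). \tag{8}
$$

### B.2 Auxiliary Results

We use two standard inequalities.

- Let $\bar\xi_1,\ldots,\bar\xi_n$ each be an average of $N$ independent centered variables with bounded sub-exponential norm. If $\log(2n)\le N$, Bernstein's inequality and a union bound give $\mathbb E\max_l|\bar\xi_l|\le C\sqrt{\log(2n)/N}$ (Vershynin, 2018, Section 2.8).
- A smooth function $g$ on the convex body $\Theta\subset\mathbb R^4$ satisfies $\sup_\Theta|g|\le C\sum_{|a|\le5}\int_\Theta|\partial^ag|$ (Adams and Fournier, 2003, Theorem 4.12).

**Lemma B.1.** *Suppose Assumptions 1–4 hold. With probability tending to one, for all $(M,k)$, the function $Ns^2(\cdot)$ takes values in $[c,C]$ and is $C$-Lipschitz on $\Theta$. The largest Lipschitz constant of $G(\cdot)$ is $O_p(1)$ over all $(M,k)$, and $O_p(\sqrt{\log p/N})$ over those with a common support.*

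*Proof.* The eigenvalues of $V_i(\vartheta)$ lie in $[\lambda^{-1},\lambda(1+K)]$. Hence $A_i(\vartheta)\succeq cI$, and $A_i$ and its derivatives of each fixed order are bounded.

Assumption 2 gives $cI\preceq\mathbb EC_i^\top C_i\preceq CI$. There are at most $(2p+1)^{\bar d}$ models. By the maximal inequality, the same bounds hold for $N^{-1}\sum_iC_i^\top C_i$ for all $M$, with probability tending to one. On this event $\bar H_\vartheta=H_\vartheta/N$ has eigenvalues in $[c,C]$ and bounded derivatives. The claims about $s$ follow from
$$
Ns^2(\vartheta)=[\bar H_\vartheta^{-1}(\bar H_\vartheta+\tau^{-2}\bar H_{\theta_*})\bar H_\vartheta^{-1}]_{kk}.
$$

Let $\beta_M^0$ solve $\mathbb E[C_i^\top\{m(X_i)-C_i\beta_M^0\}]=0$. Its norm is bounded. Define
$$
F_M(\vartheta)=\frac1N\sum_iC_i^\top\{A_i(\vartheta)(y_i-C_i\beta^0_M)-w_i\}.
$$
By (5), $G(\vartheta)=[\beta_M^0+\bar H_\vartheta^{-1}F_M(\vartheta)]_k$. On the event above,
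$$
\|\nabla G(\vartheta)\|\le C\{\|F_M(\vartheta)\|+\|\nabla F_M(\vartheta)\|\}. \tag{9}
$$

Each coordinate of each summand of $\partial^aF_M(\vartheta)$, for $|a|\le6$, is a product of two sub-Gaussian variables. For each fixed $\vartheta$, the maximal inequality gives
$$
\mathbb E\max_M\|\partial^a(F_M-\mathbb EF_M)(\vartheta)\|\le C\sqrt{\log p/N}.
$$
Apply the Sobolev inequality to $F_M-\mathbb EF_M$ and its first derivatives, and move the maximum inside the integral. This yields
$$
\mathbb E\max_M\max_{|a|\le1}\sup_\Theta\|\partial^a(F_M-\mathbb EF_M)\|\le C\sqrt{\log p/N}. \tag{10}
$$

Because $Z_i$ is independent of $X_i$,
$$
\mathbb EF_M(\vartheta)=\mathbb E\big[C_i^\top\{\mathbb EA_i(\vartheta)\}\{m(X_i)-C_i\beta_M^0\}\big].
$$
This function and its gradient are bounded. With a common support, it vanishes identically by (6) and the definition of $\beta_M^0$. Now combine (9), (10) and the convexity of $\Theta$. ∎

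**Lemma B.2.** *Under Assumptions 1–3, for each $\gamma>0$ there is an estimator $\widehat\theta\in\Theta$ with*
$$
\mathbb P\big[\|\widehat\theta-\theta\|>C\{R_N(\gamma)+(\gamma N)^{-1/2}\}\big]\le4\gamma ,
$$
*where $C$ does not depend on $\gamma$.*

*Proof.* We may assume $\gamma<1$. Choose a unit vector orthogonal to the columns of $Z_i$, and let $\epsilon_i^\perp$ be its inner product with $Y_i$. Given the design, $\epsilon_i^\perp$ is $N(0,\sigma^2)$ and independent of $y_i$. By Chebyshev's inequality, the mean of the $(\epsilon_i^\perp)^2$ is within $C(\gamma N)^{-1/2}$ of $\sigma^2$, except with probability $\gamma$.

Put $\omega=\{\lambda(1+K)\}^{-1/2}$. For $a\in\{(1,0)^\top,(0,1)^\top,(\tfrac12,\tfrac12)^\top\}$, set
$$
z_i=\omega\{a^\top y_i+(K-a^\top S_ia)^{1/2}\epsilon_i^\perp\}+\xi_i,
$$
with new independent standard normal variables $\xi_i$. These responses follow (2) exactly, with
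$$
f=\omega a^\top m\in\mathcal F,\qquad v_a=1+\omega^2(a^\top Da+K\sigma^2)\in[1,2].
$$
Each $v_a$ can be estimated to within $R_N(\gamma)+N^{-1/2}$, except with probability $\gamma$. The matrix $D$ is a fixed affine function of $\sigma^2$ and the three $v_a$. Substitute the estimates and project onto $\Theta$. ∎

The next lemma describes the spurious correlation of a screened noise covariate. Fan, Guo and Hao (2012) studied this correlation as an obstacle to variance estimation. We use it to extract the variance.

**Lemma B.3.** *Consider (3) with $q\le p/2$. Condition on $(Y,X^a)$ and the randomization, and suppose $Pu\ne0$. Then*
$$
Px_{\widehat j}=\kappa\bar u+g,\qquad \bar u=Pu/\|Pu\|,
$$
*where $\kappa$ is the maximum of $p-q$ independent standard normal variables, and $g\sim N(0,P-\bar u\bar u^\top)$ is independent of $\kappa$. In particular, $\kappa/\sqrt{2\log p}\to1$ in probability as $p\to\infty$, and $\|Px_{\widehat j}\|^2/N\to1$ in probability under Assumption 4.*

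*Proof.* The columns $x_j$, $j>q$, are conditionally independent $N(0,I_N)$ vectors. The index $\widehat j$ depends only on the scalars $\bar u^\top x_j$. These are independent of the vectors $(P-\bar u\bar u^\top)x_j$, which gives the decomposition. The limit for $\kappa$ is the usual one for Gaussian maxima, and $\|Px_{\widehat j}\|^2=\kappa^2+\|g\|^2$ with $\|g\|^2\sim\chi^2_{N-2}$. ∎

The variance rates in the last lemma are essentially known. The bounded case is due to Kotekal (2024) in the sequence model. The linear case is in Dicker (2014) and Verzelen and Gassiat (2018). We give proofs in the form we need, using moment methods in the manner of Lindsay (1989) and Wu and Yang (2020).

**Lemma B.4.** *Take $X^a\sim N(0,I_q)$ in (2), and one of the classes and rates of Section 5.1 with $q$ in place of $p$. Fix $\delta>0$ and $\gamma\in(0,1/2)$, and let $N$ be large.*

*(a) There are $\eta\in[cr_N,1]$ and a prior on $\mathcal F$ whose mixture law at $v=1$ is within total variation $\delta$ of the law at $f=0$, $v=1+\eta$.*

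*(b) $cr_N\le R_N(\gamma)\le C(r_N+N^{-1/2})$.*

*Proof.* Part (a) with $\delta<1-2\gamma$ gives $R_N(\gamma)\ge\eta/2$. Indeed, a more accurate estimator would distinguish the two laws with total error at most $2\gamma<1-\delta$. It remains to prove (a) and the upper bounds.

For the first two classes, divide the range of the first covariate into $L$ equiprobable cells. Let $f$ be constant on each cell, with independent values drawn from a law $\pi$. Except with probability $N^2/L$, no two participants share a cell. The $z_i$ at $v=1$ are then independent with law $\pi*N(0,1)$. We may take $L$ as large as we wish.

*Sub-Gaussian class.* Take $\eta=1/8$ and $\pi=N(0,\eta)$, so that $\pi*N(0,1)=N(0,1+\eta)$. Since $\int e^{x^2}d\pi<2$, the law of large numbers shows that $f\in\mathcal F$ with prior probability tending to one as $L\to\infty$. Condition the prior on this event. The upper bound $R_N\le1/2$ is trivial.

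*Bounded class, part (a).* Let $n=\lceil\log N/\log\log N\rceil$ and $\eta=1/(4n)$. Let $\pi$ be the $n$-point Gauss quadrature of $N(0,\eta)$. It matches all moments of order below $2n$. It is supported in $[-1,1]$, because the zeros of the Hermite polynomial $\mathrm{He}_n$ lie in $[-2\sqrt n,2\sqrt n]$.

Let $F\sim\pi$ and $\xi\sim N(0,1)$ be independent, and let $z\sim\pi*N(0,1)$. With $\mathrm i=\sqrt{-1}$,
$$
\mathbb E\,\mathrm{He}_j(z/\sqrt{1+\eta})=(1+\eta)^{-j/2}\,\mathbb E(F+\mathrm i\sqrt\eta\,\xi)^j .
$$
This vanishes for $1\le j<2n$. For $j\ge2n$ we have $\eta j\ge1/2$, so its square is at most $(1+\sqrt{\eta j})^{2j}\le(6\eta j)^j$. Parseval's identity and $j!\ge(j/e)^j$ give
$$
\chi^2\{\pi*N(0,1)\,\|\,N(0,1+\eta)\}\le\sum_{j\ge2n}(6e\eta)^j=N^{-2+o(1)} .
$$
The total variation between the $N$-fold products therefore tends to zero.

*Bounded class, upper bound.* Now let $n=\lfloor\log N/(4\log\log N)\rfloor$. For $v'\in[1,2]$, define
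$$
\widehat\Psi(v')=\frac1N\sum_i\sum_{l=0}^n\binom{2n}{2l}(2l-1)!!\,(-v')^lz_i^{2n-2l},\qquad \Psi=\mathbb E\widehat\Psi .
$$
The inner sum equals $\mathbb E_\xi(z_i+\mathrm i\sqrt{v'}\xi)^{2n}$. For $v'\le v$, it follows that
$$
\Psi(v')=\mathbb E\{f(X^a)+\sqrt{v-v'}\,\xi\}^{2n}\ge(v-v')^n(2n-1)!!\ge\{(v-v')n/e\}^n ,
$$
and $\Psi(v)\le1$. Bounding each centered sample moment by its standard deviation gives
$$
\mathbb E\sup_{v'}|\widehat\Psi-\Psi|\le N^{-1/2}\big(\sqrt{4n}+\|z_1\|_{L^{4n}}\big)^{2n}\le N^{-1/2}(Cn)^n\to0 .
$$
Let $\widehat v$ be the smallest $v'$ with $\widehat\Psi(v')\le2$, or $2$ if there is none. When the supremum is at most one, $\widehat v\le v$ and $\Psi(\widehat v)\le3$. Hence $0\le v-\widehat v\le3e/n$.

*Linear class, part (a).* Take $a\sim N(0,\eta I_q/q)$ with $\eta\le1$, and let $\mathbf X$ be the $N\times q$ covariate matrix. Given $\mathbf X$, the two laws are centered Gaussian with covariances $I+\eta\mathbf X\mathbf X^\top/q$ and $(1+\eta)I$. The eigenvalues $l$ of their ratio are at least $1/2$, and $l-1-\log l\le(l-1)^2$ on that range. The Kullback–Leibler divergence is thus at most
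$$
\tfrac12\eta^2\,\mathbb E\|\mathbf X\mathbf X^\top/q-I\|_F^2=\eta^2N(N+1)/(2q).
$$
Also $\mathbb P(\|a\|>1)\le\eta$. Take $\eta=cr_N$ with $c$ small, apply Pinsker's inequality, and condition the prior on $\|a\|\le1$.

*Linear class, upper bound.* The estimator
$$
\widehat v=\frac1N\sum_iz_i^2-\frac1{N(N-1)}\sum_{i\ne j}z_iz_j(X_i^a)^\top X_j^a
$$
is unbiased. We have $\mathbb E\{z_i^2X_i^a(X_i^a)^\top\}=(v+\|a\|^2)I+2aa^\top\preceq5I$, so the kernel has second moment at most $25q$. Its first projection $z_ia^\top X_i^a$ has bounded variance. Hoeffding's decomposition gives $\operatorname{Var}(\widehat v)\le C(1/N+q/N^2)$. Combine Chebyshev's inequality with $R_N\le1/2$. ∎

### B.3 Proof of Theorem 3.1

By (1), $\beta\in I_\gamma(\theta)$ with probability $1-\gamma$. Intersecting this event with $\{\theta\in\widehat\Theta\}$ proves (a). Intersecting it with $\{\beta\in\mathrm{CI}\}$ proves (b).

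For (c), note that $V(\theta_\rho)=(1-\rho)V(\theta_0)$. By (5),
$$
G(\theta_\rho)=\rho\,\widehat\beta^{\rm naive}+(1-\rho)G(\theta_0),\qquad s(\theta_\rho)\le s(\theta_0).
$$
By (b), the observable event $\{I_\gamma(\theta_\rho)\cap\mathrm{CI}\ne\emptyset\}$ has probability at least $1-\alpha-\gamma$ under the mixture. The conditional law of $W$ involves no unknown parameter. The same event therefore has probability at least $1-\alpha-\gamma-\delta$ at $(m_0,\theta_0)$.

At that point, $\beta\in\mathrm{CI}\cap I_\gamma(\theta_0)$ with probability at least $1-\alpha-\gamma$. On both events,
$$
|\mathrm{CI}|\ge|G(\theta_\rho)-\beta|-c_\gamma s(\theta_0)\ge\rho|\widehat\beta^{\rm naive}-\beta|-2c_\gamma s(\theta_0).\qquad∎
$$

### B.4 Proof of Theorem 4.3

Let $\widetilde\beta$ attain $h$. It suffices to show that
$$
R_N(2\alpha)\le C(1+\sqrt N\,h)/\sqrt{\log p}. \tag{11}
$$
Since $R_N\le1/2$, we may assume that $p$ exceeds any given constant.

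**Step 1: Simulating a growth study.** Start from data (2). Fix $\omega\in(0,1]$ with $1+2\omega^2\le\lambda$. Draw independent standard Gaussian vectors $b_i'$, $\epsilon_i$ and $X_i^0$, and set
$$
Y_i=Z\{(\omega z_i,0)^\top+b_i'\}+\epsilon_i .
$$
This is an admissible growth curve model with $m=(\omega f,0)^\top$, $D=\operatorname{diag}(1+\omega^2v,1)$ and $\sigma^2=1$. In particular,
$$
V_{11}=1+S_{11}+\omega^2v,\qquad V_{12}=S_{12}. \tag{12}
$$
Generate the randomization, run (3) and compute $\widetilde\beta$. None of these operations uses $f$ or $v$.

**Step 2: The correlation of $u$ with the errors.** Put $e=y_{\cdot1}-m_{\cdot1}$. This vector is $N(0,V_{11}I)$ and independent of $X^a$. We have
$$
u^\top Pe=e^\top Pe+m_{\cdot1}^\top Pe+\zeta^\top Pe .
$$
The first term is $NV_{11}+O_p(\sqrt N)$. The second is centered with variance $O(N)$. By (4), the third is centered with variance at most $K'\sum_i\mathbb E\{(1+y_{i1}^2)(Pe)_i^2\}=O(N)$. Condition (4) also gives $\mathbb E\|u\|^2=O(N)$. Therefore
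$$
u^\top Pe/N=V_{11}+O_p(N^{-1/2}),\qquad \|Pu\|=O_p(\sqrt N). \tag{13}
$$
In particular, $Pu\ne0$ with probability tending to one.

**Step 3: Extracting the variance.** Write $x=Px_{\widehat j}=\kappa\bar u+g$ as in Lemma B.3. The quantity $\kappa=\bar u^\top x$ is observed. Define
$$
\widetilde V=\frac{\|Pu\|\,\|x\|^2}{N\kappa}\{\operatorname{sl}_{\widehat j}(y_{\cdot1})-\widetilde\beta\}.
$$
By (7), $\operatorname{sl}_{\widehat j}(y_{\cdot1})-\beta=x^\top e/\|x\|^2$. Hence
$$
\widetilde V=\frac{u^\top Pe}{N}+\frac{\|Pu\|}{N\kappa}\big\{g^\top e+\|x\|^2(\beta-\widetilde\beta)\big\}.
$$
Lemma B.3 gives $g^\top e=O_p(\sqrt N)$ and $\|x\|^2=O_p(N)$. It also gives $\kappa\ge\sqrt{\log p}$ with probability at least $1-\alpha/2$ once $p$ is large.

Choose the constants in these $O_p$ bounds and in (13) so that they fail with total probability at most $\alpha/2$. The event $|\widetilde\beta-\beta|\le h$ fails with probability at most $\alpha$. With probability at least $1-2\alpha$,
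$$
|\widetilde V-V_{11}|\le CN^{-1/2}+C(1+\sqrt N\,h)/\sqrt{\log p}.
$$
Since $\log p\le N$, the first term is absorbed by the second. Solving (12) for $v$ proves (11). ∎

### B.5 Proof of Theorem 4.1

**Step 1: Upper bounds.** Take $\widehat\theta$ from Lemma B.2 with $\gamma=\alpha/8$, so that its error bound fails with probability at most $\alpha/2$. If $\Lambda$ is the relevant Lipschitz constant in Lemma B.1, then
$$
|G(\widehat\theta)-\beta|\le|G(\theta)-\beta|+\Lambda\|\widehat\theta-\theta\| .
$$
The first term is $O_p(N^{-1/2})$ by (1) and Lemma B.1. Choose the constants in this bound and in the bound on $\Lambda$ so that each fails with probability at most $\alpha/4$. Using $\log p\le N$ gives both upper bounds.

**Step 2: The parametric lower bound.** From now on the schedule is balanced. By Assumptions 2 and 3 and Chebyshev's inequality, there are $c_0,C_0>0$ such that
$$
\operatorname{sl}_1(f_0)\ge c_0,\qquad |\operatorname{sl}_1(f)|\le C_0 \tag{14}
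$$
with probability tending to one, uniformly in $f\in\mathcal F$. Here functions are identified with their vectors of sample values.

Fix $M_I=\{1\}$, and either $M_S=\{1\}$ or $M_S=\emptyset$. At a fixed $\theta$, compare $m=0$ with $m=(\omega f_0,0)^\top$, where $\omega=c_1N^{-1/2}$. The Kullback–Leibler divergence is at most $CN\omega^2$, so the total variation is at most $1/4$ for small $c_1$.

By (7) or (8), the two targets are $0$ and $\omega\operatorname{sl}_1(f_0)$. An estimator attaining $h<c_0\omega/2$ would give a test with total error at most $2\alpha+o(1)<3/4$, which is impossible. Thus $h\ge cN^{-1/2}$ for both models.

**Step 3: Common support.** Step 2 gives $N^{-1/2}\le CL_N^{\rm com}$. Theorem 4.3, applied to the noise of Section 2.2, gives
$$
R_N(2\alpha)\sqrt{\log p/N}\le C(L_N^{\rm com}+N^{-1/2}).
$$
Together these prove the lower bound for $L_N^{\rm com}$.

**Step 4: Different supports.** Let $\widetilde\beta$ attain $h$ for $M_I=\{1\}$, $M_S=\emptyset$. Choose $d\ne-S_{12}$ so small that $(D_1,1)$ is interior to $\Theta$, where $D_1$ has unit diagonal and off-diagonal entry $d$. From data (2), simulate
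$$
Y_i=Z\big[\{0,\ \omega z_i+f_0(X_i^a)/2\}^\top+b_i'\big]+\epsilon_i,\qquad b_i'\sim N(0,D_1),\quad\epsilon_i\sim N(0,I),
$$
together with the noise covariates. Take a constant $0<\omega\le\min\{1/2,c_0/(4C_0)\}$ so small that $(D_1+\operatorname{diag}(0,\omega^2v),1)\in\Theta$ for all $v\in[1,2]$.

Then $m_1=0$ and $m_2=\omega f+f_0/2\in\mathcal F$. The entry $V_{12}=d+S_{12}$ is known and nonzero, and $V_{22}=1+S_{22}+\omega^2v$. By (8) and (14),
$$
\beta=-\frac{V_{12}}{V_{22}}\operatorname{sl}_1(m_{\cdot2}),\qquad \operatorname{sl}_1(m_{\cdot2})\ge c_0/4
$$
with probability tending to one. Also $\operatorname{sl}_1(y_{\cdot2})=\operatorname{sl}_1(m_{\cdot2})+O_p(N^{-1/2})$.

It follows that $-\widetilde\beta/\{V_{12}\operatorname{sl}_1(y_{\cdot2})\}$ is within $C(h+N^{-1/2})$ of $1/V_{22}$ with probability at least $1-2\alpha$. The map $v\mapsto1/V_{22}$ has a Lipschitz inverse on its range. Truncating to that range and inverting gives $R_N(2\alpha)\le C(h+N^{-1/2})$. Step 2 completes the proof. ∎

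### B.6 Proof of Theorem 4.2

(a) Lemma B.1 gives $G(\widehat\theta)-G(\theta)=o_p(N^{-1/2})$ and $s(\widehat\theta)/s(\theta)\to1$ in probability. The standardized statistic therefore equals $\xi+\Delta$, where $\xi=\{G(\theta)-\beta\}/s(\theta)$ and $\Delta=o_p(1)$. By (1), $\xi$ is conditionally standard normal. For every $\eta>0$, the expected supremum is thus at most $\eta+\mathbb P(|\Delta|>\eta)$.

(b) Suppose $R_N(\gamma)\sqrt{\log p}\to0$ for every $\gamma$. Choose $\gamma_N\to0$ so slowly that $\{R_N(\gamma_N)+(\gamma_NN)^{-1/2}\}\sqrt{\log p}\to0$. Lemmas B.1 and B.2 then give the required estimator.

For the converse, use the selector (3) and the simulation in Section B.4, with the noise of Section 2.2. Since $\operatorname{Cov}(SZ^\top W_i,w_i)=I$, we have $u^\top Pw_{\cdot1}=N+O_p(\sqrt N)$. By Lemma B.3,
$$
x_{\widehat j}^\top Pw_{\cdot1}=\kappa\,u^\top Pw_{\cdot1}/\|Pu\|+O_p(\sqrt N).
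$$
The first term dominates, because $\kappa\to\infty$ in probability and $\|Pu\|=O_p(\sqrt N)$. Hence $1/\operatorname{sl}_{\widehat j}(w_{\cdot1})=O_p(\sqrt{N/\log p})$. If $\widetilde\beta-G(\theta)=o_p(N^{-1/2})$, then (7) and (12) give
$$
\frac{\operatorname{sl}_{\widehat j}(y_{\cdot1}-S_{12}w_{\cdot2})-\widetilde\beta}{\operatorname{sl}_{\widehat j}(w_{\cdot1})}=V_{11}+o_p(1/\sqrt{\log p}).
$$
The left side is observable. Solving (12) for $v$ shows that $R_N(\gamma)\sqrt{\log p}\to0$ for every $\gamma>0$. ∎

### B.7 Proof of Corollary 5.1

Each class is convex and symmetric. Assumption 3 holds with $f_0(x)=\operatorname{sign}(x_1)$ for the bounded class, and with a small multiple of $x_1$ for the others. Apply the upper bounds of Theorem 4.1 with $q=p$, and its lower bounds with $q=\lfloor p/2\rfloor$. Lemma B.4(b) gives the stated rates.

For the last claim, take two conditionally independent copies $z_i^{(1)},z_i^{(2)}$ of the responses in Lemma B.4(a). They use the same covariates and independent draws $f_1,f_2$ from the prior. This at most doubles the total variation.

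Write $V_0=V(\theta_0)$. Choose a constant $\omega\in(0,1/2)$ so small that $\theta_{\omega^2}\in\Theta$ and the rows of $B=\omega V_0^{1/2}$ have $\ell_1$-norm at most one. Set
$$
y_i=B(z_i^{(1)},z_i^{(2)})^\top+\xi_i',\qquad \xi_i'\sim N\big[0,\{1-\omega^2(1+\eta)\}V_0\big].
$$
Form $Y_i$ by adding an independent $N\{0,\sigma_0^2(I-ZSZ^\top)\}$ residual to $Zy_i$.

Under $f_1=f_2=0$ and $v=1+\eta$, this is the model $(0,\theta_0)$. Under the prior and $v=1$, it is a mixture of models $(m,\theta_\rho)$ with $m=B(f_1,f_2)^\top\in\mathcal F^2$ and $\rho=\omega^2\eta\ge cr_N$. Use Lemma B.4(a) at distance $\delta/4$, and apply Theorem 3.1(c) with $\gamma=\delta/4$ and $\beta=0$. ∎

### B.8 Proof of Proposition 5.2

In both parts the pilot regression is correctly specified, so $\widehat V$ is a scaled Wishart matrix. With probability tending to one, the projection onto $\Theta$ is inactive and $V(\widehat\theta)=\widehat V$.

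(a) Put $v=V_{11}$, $\widehat v=\widehat V_{11}$ and $u'=y_{\cdot1}-\zeta$. Given the data, the $\zeta_i$ are independent $N(0,\widehat v)$. By (6) and Lemma B.3,
$$
\mathcal T_N=\frac{\kappa\,\bar u^\top u'+g^\top u'}{\sqrt{2\widehat v}\,\|Px_{\widehat j}\|}.
$$
Both $\|Pu\|^2$ and $\|Pu'\|^2$ equal $2vN\{1+o_p(1)\}$. Moreover,
$$
u^\top Pu'=\|Py_{\cdot1}\|^2-\|P\zeta\|^2=N(v-\widehat v)+O_p(\sqrt N).
$$
We can write $g^\top u'=\xi\{\|Pu'\|^2-(\bar u^\top u')^2\}^{1/2}$, where $\xi\sim N(0,1)$ is independent of $(\kappa,\widehat v)$. Since $\kappa=o_p(\sqrt N)$,
$$
\mathcal T_N=\{1+o_p(1)\}\sqrt{2\log p}\ \frac{v-\widehat v}{2v}+\xi+o_p(1).
$$
Finally, $\sqrt{N_s}(v-\widehat v)/v\to N(0,2)$. The first term therefore tends to $N(0,\nu)$ when $\log p/N_s\to\nu<\infty$. Its absolute value diverges in probability when $\log p/N_s\to\infty$.

(b) Apply (8) to the target and to the plug-in fit. The slopes of the two coordinates of the inference response are $(0,1)+O_p(N^{-1/2})$. The estimation error is therefore
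$$
V_{12}/V_{22}-\widehat V_{12}/\widehat V_{22}+O_p(N^{-1/2}).
$$
After multiplication by $\sqrt{N_s}$, this tends to $N(0,\det V/V_{22}^2)$, which has no atom at zero. The interval has length $O_p(N^{-1/2})=o_p(N_s^{-1/2})$. Its coverage tends to zero. ∎
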